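# Near-Optimally Solving Information-Sharing Dec-POMDPs with Independent Dynamics: An ETH-Tight Exponent for Every Fixed Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under hierarchical information sharing, one stage of a decentralized partially observable Markov decision process can be solved in polynomial time. This paper determines the cost of near-optimally solving all stages, under this or any other transitive sharing structure. The number of players, the horizon and the structure are fixed, while the state, action and observation sets grow. Rewards are arbitrary. The dynamics are independent across players or, more generally, each observation is driven only by data that its recipient has. We attach to every structure an integer $\kappa$, given by a short recursion. For constant $\epsilon$, an $\epsilon$-optimal joint policy for a model of size $N$ can be computed in time $\exp(O(\log^\kappa N))$. If $\kappa\ge2$ and $\epsilon$ is small enough, no smaller exponent is possible under the Exponential Time Hypothesis (ETH). For a line hierarchy with $n$ players and $\ell$ stages, $\kappa=\binom{n+\ell-2}{n-1}$. We also give a closed form for every tree hierarchy.

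---

A decentralized partially observable Markov decision process (Dec-POMDP) models a team whose members act on different information. Finite-horizon planning is NEXP-complete (Bernstein et al., 2002), and even one stage with two players is NP-hard (Tsitsiklis & Athans, 1985). Methods with global guarantees therefore rely on structure, such as independent dynamics (Becker et al., 2004), delayed sharing (Nayyar et al., 2011), or sharing combined with informative observations (Liu & Zhang, 2023).

Peralez et al. (2024) studied hierarchical information sharing (HIS), where each player knows what its subordinates know. They showed that backward induction over the players solves a single-stage subgame. This makes one backup cheap, but does not determine the cost of the whole problem. They close by asking about tree hierarchies, and about the interaction of hierarchy with independent dynamics and delays.

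The closest tight bounds concern *free games*, which have one stage, independent observations and no sharing. These can be approximated in time $\exp(O(\log^2N))$ (Aaronson et al., 2014; Brandão & Harrow, 2013), and Aaronson et al. showed that the exponent 2 is optimal under ETH. Bernasconi et al. (2026a; 2026b) give further algorithms and subsampling bounds for many-player free games. Carenini & Seth (2026) obtain polynomial sampling bounds for a related optimization over labellings of pairs, namely the distance to a testable graph property.

The main contribution of this paper is a classification of all fixed sharing structures, for independent dynamics and for the wider class in Definition 1.1. One recursion on the players' information sets gives both the running time of an algorithm and a matching lower bound under ETH. The subgames of Peralez et al. have exponent 1, and free games have exponent 2. Every larger integer also occurs, already for two players under HIS. To our knowledge, no tight bound was known for a structure of exponent above 2.

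## 1. Background

This section presents the multi-stage model and an equivalent single-stage game.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $A+s=A\cup\{s\}$. The restriction of a vector $z$ to the coordinates in $A$ is $z_A$. Inputs are explicit tables of rational numbers, of total length $N$. Errors are additive. Constants in $O(\cdot)$ may depend on the fixed structure.

### 1.1 Multi-Stage Formulation

An $n$-player Dec-POMDP $M$ has a horizon $\ell$ and finite sets of hidden states, local actions and local observations. The first state and joint observation $(x_1,z_1)$ follow a given distribution, and $(x_{\tau+1},z_{\tau+1})\sim p(\cdot\mid x_\tau,u_\tau)$. The team maximizes the expectation of $\frac1\ell\sum_{\tau=1}^\ell r(x_\tau,u_\tau)$, where $r$ takes values in $[0,1]$. Every stage opens with an observation, so $\ell=1$ corresponds to a single-stage subgame.

Let $V=[n]\times[\ell]$. For $v=(i,\tau)$, write $z_v$ and $u_v$ for the local observation and action of player $i$ at stage $\tau$. A *sharing structure* gives each $v$ a *view* $V^v\subseteq V$, and a joint policy chooses $u_v$ as a function of $z_{V^v}$. We require that:

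- $V^v$ contains $v$ and nothing from a later stage;
- $V^{(i,\tau)}\subseteq V^{(i,\tau+1)}$ (recall);
- $w\in V^v$ implies $V^w\subseteq V^v$ (transitivity).

By transitivity, a player who knows $z_w$ can recompute $u_w$. The line hierarchy of HIS has views $V^{(i,\tau)}=[i]\times[\tau]$.

**Definition 1.1.** Order $V$ by stage and then by player. Let $c_v$ consist of the observations indexed by $V^v$ that precede $v$, and the actions indexed by $V^v$ from earlier stages. The model $M$ is *locally driven* if it is given with kernels $p_v$ such that, for every fixed sequence $u$ of joint actions,
$$\Pr\{z\mid u\}=\prod_{v\in V}p_v(z_v\mid c_v).$$

The dynamics are *independent* if each player has its own local state and observation process, controlled by its own actions and independent of the others. Such a model is locally driven under every sharing structure, however the reward couples the players.

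Under the line hierarchy, two further classes qualify. One is the class of all single-stage subgames, by the chain rule. The other consists of platoons with independent noises, in which each vehicle observes its own state and is affected only by the vehicles ahead.

### 1.2 Single-Stage Reformulation

A *pattern* $\mathcal V$ is a finite set $V$ of *sources* with a finite nonempty family of views $V^i\subseteq V$, one per *decision maker*. The family is arbitrary. A *game* $G$ with this pattern has:

- independent observations $z_s\sim\mu_s$ in finite sets $Z_s$, for $s\in V$;
- finite action sets $U^i$;
- a common payoff $\beta(z,u)\in[0,1]$.

A joint decision rule chooses each $u^i$ as a function of $z_{V^i}$. The value $\operatorname{val}(G)$ is the largest expected payoff. A sharing structure is a pattern with one source and one decision maker for each pair $(i,\tau)$.

The next lemma is a static reduction in the spirit of Ho & Chu (1972).

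**Lemma 1.2** (Proof in Appendix A). *Fix a sharing structure with pattern $\mathcal V$. The following conversions take polynomial time.*

1. *A locally driven $M$ can be converted into a game with pattern $\mathcal V$ and the same value. Any joint decision rule of that game can be converted into a joint policy that is at least as good.*
2. *A game $G$ with pattern $\mathcal V$ can be converted into a Dec-POMDP with independent dynamics and value $\operatorname{val}(G)/\ell$.*

### 1.3 Limitations of Backward Induction

Backward induction applies when the views form a chain. Under HIS, this fails as soon as $n,\ell\ge2$. Player 2 at stage 1 does not know what player 1 will see at stage 2, and player 1 never learns what player 2 saw. Their views overlap and are incomparable. Trees and delays also produce incomparable views. This raises the following question.

> *How does the arrangement of the views determine the time needed to near-optimally solve $G$, and hence $M$?*

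## 2. The Sharing Exponent

This section defines the exponent, states the main theorem, and evaluates the exponent on standard structures.

### 2.1 From Views to Exponents

For $A\subseteq V$ and $s\in V$, call $(A,s)$ *separated* if some view contains $A$ but not $s$. Call a source $t$ *admissible* for $(A,s)$ if both $(A+s,t)$ and $(A+t,s)$ are separated.

**Definition 2.1.** Set $\kappa(A,s)=0$ if $(A,s)$ is not separated. Otherwise set
$$\kappa(A,s)=\max\Big(\{1\}\cup\{\kappa(A+s,t)+\kappa(A+t,s):\ t\text{ admissible for }(A,s)\}\Big).$$
The *sharing exponent* of the pattern is $\kappa=\max\{1,\max_{A,s}\kappa(A,s)\}$.

The recursion ends because its first argument grows. Informally, decision makers with $k$-bit actions who know $A$ can be held to a plan of about $k^{\kappa(A,s)}$ bits that does not depend on $s$. The plan is a matrix. Its rows are held by those who see $s$ but not $t$, and its columns by those who see $t$ but not $s$.

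Call a set *closed* if it is an intersection of one or more views. If $B$ is closed and $t\notin B$, then $\kappa(B,t)\ge1$.

**Lemma 2.2.**

1. *If $A\subseteq A'$, then $\kappa(A,s)\ge\kappa(A',s)$.*
2. *If $B,T$ are closed, $s\in B\setminus T$ and $t\in T\setminus B$, then $\kappa(B\cap T,s)\ge\kappa(B,t)+\kappa(T,s)$.*
3. *We have $\kappa=1$ if and only if the views form a chain.*

*Proof.* For (1), use downward induction on $|A'|$. If $(A',s)$ is separated, so is $(A,s)$. Any $t$ admissible for $(A',s)$ is admissible for $(A,s)$, and the induction hypothesis applies to both summands.

For (2), let $A=B\cap T$. Then $A+s\subseteq B$ and $A+t\subseteq T$. By (1), $\kappa(A+s,t)\ge\kappa(B,t)\ge1$ and $\kappa(A+t,s)\ge\kappa(T,s)\ge1$. So $t$ is admissible, and the bound follows.

For (3), two incomparable views give $\kappa\ge2$ by (2). Conversely, an admissible $t$ yields a view containing $s$ but not $t$, and another containing $t$ but not $s$. ∎

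**Theorem 2.3** (Main theorem). *Fix a pattern with sharing exponent $\kappa$.*

1. *A deterministic algorithm, given a game with this pattern and $\epsilon\in(0,1)$, finds an $\epsilon$-optimal joint decision rule in time*
$$N^{O\left((\epsilon^{-2}\log N)^{\kappa-1}\right)}.$$
*If $\kappa=1$, the rule is exactly optimal.*
2. *Suppose that $\kappa\ge2$ and ETH holds. There are constants $\epsilon_0,c>0$ such that no deterministic algorithm distinguishes value $1$ from value at most $1-\epsilon_0$ in time*
$$N^{(\log N)^{\kappa-1}/(\log\log N)^c}.$$

*For a fixed sharing structure, the upper bound holds for all locally driven Dec-POMDPs. The lower bound, with both values divided by $\ell$, holds already for independent dynamics.*

Sections 3 and 4 prove the two parts. Lemma 1.2 transfers them to Dec-POMDPs.

### 2.2 Hierarchies, Trees, and Delays

In a *tree hierarchy*, the players are the nodes of a rooted tree, and each sees the observations of its descendants immediately. The root has depth 0. Under *$d$-step delayed sharing*, each player sees its own observations immediately and all others $d$ stages later.

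**Theorem 2.4** (Proof in Appendix B). *For $n\ge2$ players and $\ell$ stages, the sharing exponents are as follows.*

| Structure | $\kappa$ |
|---|---|
| No sharing | $2$ |
| One-step delayed sharing | $2$ |
| Line hierarchy | $\binom{n+\ell-2}{n-1}$ |
| Tree hierarchy of height $h$, whose deepest node with at least two children has depth $b$ | $\max\left\{\binom{h+\ell-1}{h},\ 2\binom{b+\ell}{b+1}\right\}$ |
| Two-step delayed sharing, $n=2$, $\ell\ge2$ | at least $2^\ell-2$ |

With one stage, a line has exponent 1 and every branching tree has exponent 2. With several stages, a hierarchy can be harder to plan for than no sharing at all. For two players, HIS changes the exponent from 2 to $\ell$.

## 3. Near-Optimally Solving $G$

This section proves Theorem 2.3(1). We repeatedly replace a best-informed decision maker by a best response to a sample of what it cannot see. The behavior of the others on that sample becomes a new, less informed decision variable. This builds on the exhaustive sampling of Arora et al. (1995) and Aaronson et al. (2014). To reach the exponent $\kappa$, we give each source its own sample size and track the information passed between variables.

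### 3.1 From Games to Circuits

A *circuit* is a directed acyclic graph in which each node $\nu$ has a *scope* $S(\nu)\subseteq V$. Every edge $\nu\to\nu'$ satisfies $S(\nu)\subseteq S(\nu')$. There are two kinds of nodes.

- A *free node* has no parents.
- A *gate* computes a fixed function of $z_{S(\nu)}$ and of its parents' values.

One gate, the *output*, has scope $V$, no children, and values in $[0,1]$. Every other node has a closed scope and takes values in $\{0,1\}^{w(\nu)}$. We call $w(\nu)$ its *width*.

An *assignment* gives each free node a function of $z_{S(\nu)}$. Under an assignment, the value of every node depends only on the observations in its scope. The *value* of the circuit is the largest expected output.

Let $k\ge1$ be the least integer with $2^k\ge\max_i|U^i|$, and encode actions by surjections from $\{0,1\}^k$. The initial circuit has one free node of scope $V^i$ and width $k$ for each decision maker. These nodes feed the output $\beta$, so the circuit has value $\operatorname{val}(G)$.

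Let $\lambda$ be a positive integer, chosen below, and put $K=k\lambda$. We maintain the invariant that all widths are at most $K^\kappa/\lambda$ and that
$$w(\nu)\le K^{\kappa(S(\nu),s)}/\lambda\quad\text{for every edge }\nu\to\nu'\text{ and every }s\in S(\nu')\setminus S(\nu).\tag{1}$$
It holds initially, because $k=K/\lambda$ and views are closed.

### 3.2 The Elimination Step

Choose a set $B$ that is maximal among the scopes of free nodes, and let $F$ be the set of free nodes with scope $B$. Call a node *inner* if its scope contains $B$, and *outer* otherwise. Inner nodes outside $F$ are gates, and outer nodes do not depend on $F$.

A *feeder* is an outer node with an inner child. The output can be computed from $z$, the joint value $\alpha$ of $F$, and the values of the feeders.

**The sample.** List the sources $t\notin B$ with $\kappa(B,t)<\kappa$ as $t_1,\dots,t_d$, in nondecreasing order of $\kappa(B,t)$. Put $m_0=1$ and $m_j=K^{\kappa(B,t_j)}$, so that $m_{j-1}$ divides $m_j$. A *sample* $\xi$ consists of values $\xi_j^0,\dots,\xi_j^{m_j-1}\in Z_{t_j}$ for each $j\le d$. It defines the points
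$$\xi^{(i)}=\big(\xi_1^{\,i\bmod m_1},\dots,\xi_d^{\,i\bmod m_d}\big),\qquad 0\le i<m_d.$$
Write $z_{>j}$ for the observations outside $B\cup\{t_1,\dots,t_j\}$.

**The new free nodes.** Let $\nu$ be a feeder with scope $T$, and take any $s\in B\setminus T$. For $t\in T\setminus B$, Lemma 2.2(2) gives $\kappa(B,t)\le\kappa-\kappa(T,s)<\kappa$. Hence $T\setminus B\subseteq\{t_1,\dots,t_d\}$.

Let $j(\nu)$ be the largest $j$ with $t_j\in T$, or 0 if there is none. The restriction of $\xi^{(i)}$ to $T\setminus B$ depends only on $i\bmod m_{j(\nu)}$. Add a free node $\tilde\nu$ with scope $B\cap T$ and width $m_{j(\nu)}w(\nu)$. We read its value as a list of $m_{j(\nu)}$ values of $\nu$.

**The new gates.** Given $z_B$ and these lists, define $\hat H(\alpha)$ as follows.

1. Evaluate the output at $(z_B,\xi^{(i)},z_{>d})$, with $F$ set to $\alpha$ and each feeder $\nu$ set to entry $i\bmod m_{j(\nu)}$ of $\tilde\nu$.
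2. Average over $i<m_d$, and take the exact expectation over $z_{>d}$.

Turn each node of $F$ into a gate whose parents are the nodes $\tilde\nu$. It returns its own component of the lexicographically first maximizer of $\hat H$. Its scope, width and children are unchanged.

**Lemma 3.1.** *The step preserves the invariant. After at most $L=2^{|V|}$ steps, no free node remains. The number of nodes stays below a constant $J$ that depends only on the pattern.*

*Proof.* The only new edges go from some $\tilde\nu$ to $F$. Let $T=S(\nu)$ and $s\in B\setminus T$. Since $\nu$ has an inner child, (1) gives $w(\nu)\le K^{\kappa(T,s)}/\lambda$. If $j(\nu)=0$, then $B\cap T=T$, and this is the required bound. Otherwise, Lemma 2.2(2) gives
$$w(\tilde\nu)\le K^{\kappa(B,t_{j(\nu)})+\kappa(T,s)}/\lambda\le K^{\kappa(B\cap T,s)}/\lambda.$$
In both cases, $w(\tilde\nu)\le K^\kappa/\lambda$.

New free nodes have scopes strictly inside the eliminated scope. So once $B$ is eliminated, no later free node has a scope containing $B$, and there are at most $L$ steps. Each step at most doubles the number of nodes. ∎

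### 3.3 Error Bound and Complexity

**Lemma 3.2.** *For some sample, the step lowers the value of the circuit by at most $2d\sqrt{J/\lambda}$.*

*Proof.* Draw all $\xi_j^i\sim\mu_{t_j}$ independently. Fix an optimal assignment of the old circuit, and keep it on the free nodes outside $F$. Assign to each $\tilde\nu$ the list of true values of $\nu$ at the points $(z_{B\cap T},\xi^{(i)}_{T\setminus B})$. This list is a function of $z_{B\cap T}$, as required.

Fix $z_B$. Let $g(\alpha,z_{V\setminus B})$ be the output of the old circuit when $F$ is set to $\alpha$. For $0\le j\le d$, define
$$H_j(\alpha)=\frac1{m_j}\sum_{i<m_j}\mathbb E_{z_{>j}}\,g\big(\alpha,\xi^{(i)}_{\le j},z_{>j}\big).$$
Then $H_0$ is the true conditional payoff, and $H_d=\hat H$. The old assignment earns at most $\max_\alpha H_0(\alpha)$. The new one earns at least
$$\max_\alpha H_0(\alpha)-2\max_\alpha|H_d(\alpha)-H_0(\alpha)|.$$
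It therefore suffices to prove, for $1\le j\le d$, that
$$\mathbb E_\xi\max_\alpha|H_j(\alpha)-H_{j-1}(\alpha)|\le\sqrt{J/\lambda}.\tag{2}$$

*Counting functions.* Fix $z_{>j}$ and put $R=\{t_1,\dots,t_j\}$. Call a node of the old circuit *blind* if its scope misses $R$. Let $\mathcal C$ be the set of inner blind nodes that have a non-blind child. The values of blind nodes do not depend on $z_R$.

Every parent of a non-blind node is non-blind, outer, or in $\mathcal C$. Outer nodes do not depend on $\alpha$, and the nodes of $F$ are blind. By induction along the graph, the function $z_R\mapsto g(\alpha,z_R,z_{>j})$ thus depends on $\alpha$ only through the values of $\mathcal C$.

Each $\nu\in\mathcal C$ has a child whose scope contains some $t\in R$. By (1), Lemma 2.2(1) and the ordering of the sources,
$$w(\nu)\le K^{\kappa(S(\nu),t)}/\lambda\le K^{\kappa(B,t)}/\lambda\le m_j/\lambda.$$
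So at most $Q=2^{Jm_j/\lambda}$ functions of $z_R$ arise as $\alpha$ varies.

*Concentration.* Since $m_{j-1}$ divides $m_j$, the difference $H_j(\alpha)-H_{j-1}(\alpha)$ is the expectation over $z_{>j}$ of
$$\frac1{m_j}\sum_{i<m_j}\Big[g\big(\alpha,\xi^{(i)}_{<j},\xi_j^i,z_{>j}\big)-\mathbb E_{z_{t_j}}g\big(\alpha,\xi^{(i)}_{<j},z_{t_j},z_{>j}\big)\Big].$$
Condition on $z_{>j}$ and on the samples of $t_1,\dots,t_{j-1}$. The summands are then independent and centered, and each ranges over an interval of length 1. By Hoeffding's maximal inequality, the largest absolute value of at most $Q$ such averages has expectation at most $\sqrt{\ln(2Q)/(2m_j)}$. This is at most $\sqrt{J/\lambda}$, because $m_j\ge\lambda$.

Averaging over the conditioned variables proves (2). Summing over $j$ and averaging over $z_B$ bounds the expected loss, so some sample meets the bound. ∎

*Proof of Theorem 2.3(1).* Take $\lambda=\lceil4L^2|V|^2J/\epsilon^2\rceil$, so that $K=O(\epsilon^{-2}\log N)$. Enumerate all sequences of samples, with one sample per step. Each sequence gives a circuit without free nodes. In that circuit, the original nodes compute a joint decision rule whose payoff is the circuit's value. Return the best of these rules. By Lemmas 3.1 and 3.2, it is $\epsilon$-optimal.

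Every $m_j$ is at most $K^{\kappa-1}$, so there are $N^{O(K^{\kappa-1})}$ sequences. Evaluating a new gate takes at most
$$2^{JK^\kappa/\lambda}\cdot K^{\kappa-1}\cdot N=N^{O(K^{\kappa-1})}$$
evaluations of the inner part of the previous circuit, since $K^\kappa/\lambda=kK^{\kappa-1}$. There are at most $L$ levels of such calls. The total time is therefore $N^{O(K^{\kappa-1})}$.

If $\kappa=1$, then $d=0$ at every step and nothing is lost. ∎

For $\kappa=1$, the algorithm amounts to the backward induction of Peralez et al. (2024).

## 4. Optimality of the Exponent

This section proves Theorem 2.3(2). We make the team answer queries to one long string, although each member reports only a few short polynomials. The comparison of rows with columns goes back to Babai et al. (1991) and Polishchuk & Spielman (1994). The use of a short PCP follows Aaronson et al. (2014).

### 4.1 Low-Degree Polynomials

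Let $\mathbb F$ be a field of size $q$. Let $\mathcal P_e$ be the set of polynomials in $e$ variables with degree below $D$ in each variable. Distances between functions on $\mathbb F^e$ are relative Hamming distances. Let $\delta_j(f)$ be the distance from $f$ to the functions of degree below $D$ in the $j$-th variable.

We assume $q\ge8\kappa D$ and $e\le\kappa$. By the Schwartz–Zippel lemma, distinct members of $\mathcal P_e$ differ on at least half of all points. So if $W,W'\in\mathcal P_e$ are random and $y$ is an independent uniform point, then
$$\Pr\{W\ne W'\}\le2\Pr\{W(y)\ne W'(y)\}.\tag{3}$$

We use two published results.

- **Polishchuk & Spielman (1994), bivariate testing theorem.** Let $f_1,f_2$ on $\mathbb F^2$ have degree below $D$ in the first and second variable, respectively. Suppose their distance is below $\theta^2$, where $q>2\theta q+2D$. Then some member of $\mathcal P_2$ is within $2\theta^2$ of both.
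- **Viderman (2015), Theorem 3.2 of the arXiv version, applied to Reed–Solomon codes.** For $e\ge3$, the restriction of $f$ to a random axis-parallel hyperplane has expected distance at least $\frac{(1-D/q)^e}{2e^2}\operatorname{dist}(f,\mathcal P_e)$ from $\mathcal P_{e-1}$.

They give constants $c_e$, depending only on $e$, such that
$$\operatorname{dist}(f,\mathcal P_e)\le c_e\sum_{j=1}^e\delta_j(f).\tag{4}$$
For $e=1$ this is trivial. For $e=2$, the first result gives the factor 3 when the sum is below $1/16$, and the factor 16 suffices otherwise. For $e\ge3$, apply the second result and induction, noting that $\delta_j(f)$ is an average over lines parallel to axis $j$.

### 4.2 From Short Actions to Long Commitments

A *test* has three ingredients:

- independent uniform *coins*, each placed on a source;
- *requests*, each asking one decision maker for a member of $\mathcal P_1$;
- *checks*, which are predicates of the coins and the answers.

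A test defines a game. The observation $z_s$ lists the coins on $s$, an action lists the answers of one decision maker, and the payoff is 1 if all checks pass and 0 otherwise.

**Lemma 4.1.** *Let $e=\kappa(A,s)\ge1$. Let the query points $\pi_1,\dots,\pi_h\in\mathbb F^e$ be functions of the coins that a given test has on $A+s$. One can add $O(1)$ coins in $\mathbb F$, requests and checks, and define replies $\rho_1,\dots,\rho_h\in\mathbb F$ from the coins and answers, with the following properties.*

- **Completeness.** *Let $W\in\mathcal P_e$ be any function of the existing coins on $A$. The new requests can be answered so that the new checks always pass and $\rho_j=W(\pi_j)$ for all $j$.*
- **Soundness.** *Consider any further extension of the test, and any joint decision rule that fails it with probability $\delta$. There is a $\mathcal P_e$-valued function $W$ of the coins not on $s$ such that $\Pr\{\rho_j\ne W(\pi_j)\text{ for some }j\}=O(\delta)$.*

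*The constants depend only on the pattern and on $h$.*

*Proof.* We use induction on $e$, for all $h$ at once. If $e=1$, some view contains $A$ but not $s$. Ask its decision maker for $W\in\mathcal P_1$, and put $\rho_j=W(\pi_j)$. Both properties are immediate.

Now let $e\ge2$. Choose an admissible $t$ with $e=e_1+e_2$, where $e_1=\kappa(A+t,s)$ and $e_2=\kappa(A+s,t)$. Write $\pi_j=(x_j,y_j)\in\mathbb F^{e_1}\times\mathbb F^{e_2}$. Extend the test as follows.

1. Place a fresh uniform $x_0\in\mathbb F^{e_1}$ on $s$, and a fresh uniform $y_0\in\mathbb F^{e_2}$ on $t$.
2. Apply the induction hypothesis to $(A+t,s)$, with query points $x_0,\dots,x_h$. Call the replies $\gamma_0,\dots,\gamma_h$.
3. For each $j=0,\dots,h$, apply it to $(A+s,t)$, with query points $y_0$ and $y_j$. Call the replies $\gamma'_j$ and $\rho_j$.
4. Check that $\gamma_j=\gamma'_j$ for $j=0,\dots,h$.

All these query points are functions of coins on $A+s+t$, as required.

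*Completeness.* In step 2, use $W(\cdot,y_0)$, which is a function of coins on $A+t$. In step 3, use $W(x_j,\cdot)$, which is a function of coins on $A+s$. Then $\gamma_j=\gamma_j'=W(x_j,y_0)$ and $\rho_j=W(x_j,y_j)$.

*Soundness.* Induction gives a polynomial $C\in\mathcal P_{e_1}$ that does not depend on the coins on $s$. It also gives $R_0,\dots,R_h\in\mathcal P_{e_2}$ that do not depend on the coins on $t$. Except with probability $O(\delta)$,
$$R_j(y_0)=C(x_j)\quad\text{and}\quad\rho_j=R_j(y_j)\qquad(0\le j\le h).\tag{5}$$

Fix all coins other than $x_0$ and $y_0$. Let $f(x,y)$ be the value $C(x)$ obtained when $y_0=y$. Let $f'(x,y)$ be the value $R_0(y)$ obtained when $x_0=x$. Then $f$ has degree below $D$ in each coordinate of $x$, and $f'$ has degree below $D$ in each coordinate of $y$. By (5) with $j=0$, their distance is $O(\delta)$ on average over the fixed coins.

Let $W$ be the member of $\mathcal P_e$ nearest to $f$, with ties broken in a fixed way. Since $W$ is determined by $f$, it depends neither on $y_0$ nor on any coin on $s$. By (4),
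$$\Pr\{C(x_0)\ne W(x_0,y_0)\}=O(\delta).$$
Neither $C$ nor $W(\cdot,y_0)$ depends on $x_0$. So (3) gives $C=W(\cdot,y_0)$, except with probability $O(\delta)$. With (5), this yields
$$\Pr\{R_j(y_0)\ne W(x_j,y_0)\}=O(\delta)\qquad(1\le j\le h).$$
Neither $R_j$ nor $W(x_j,\cdot)$ depends on $y_0$. A second use of (3) gives $R_j=W(x_j,\cdot)$, except with probability $O(\delta)$. By (5) and a union bound, $\rho_j=W(x_j,y_j)$ for all $j\ge1$, except with probability $O(\delta)$. ∎

### 4.3 The Reduction

Two further results are needed.

- **Impagliazzo et al. (2001).** Under ETH, 3SAT with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$.
- **Dinur (2007).** There are a constant $\eta>0$ and a polynomial-time map from such formulas to 3SAT formulas with $m=m_0\operatorname{polylog}m_0$ clauses. A satisfiable formula stays satisfiable. An unsatisfiable one becomes a formula in which every assignment violates at least an $\eta$ fraction of the clauses.

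*Proof of Theorem 2.3(2).* Take a formula produced by this map. Let $D=\lceil(3m)^{1/\kappa}\rceil$, and let $q$ be a prime between $8\kappa D$ and $16\kappa D$. Identify the variables with distinct points of $\{0,\dots,D-1\}^\kappa\subseteq\mathbb F^\kappa$. Read zero as false and every other field element as true.

By Lemma 2.2(1), $\kappa=\kappa(\emptyset,s)$ for some source $s$. Place a uniformly random clause on $s$. Apply Lemma 4.1 with the three variables of that clause as query points, and check that the replies satisfy the clause.

If the formula is satisfiable, interpolate a satisfying assignment by some $W\in\mathcal P_\kappa$. Completeness shows that the game has value 1.

If it is unsatisfiable, take any joint decision rule, with failure probability $\delta$. Soundness gives a polynomial $W$ that is independent of the clause, and so violates it with probability at least $\eta$. When this happens, either the test fails or some reply differs from $W$. Thus $\eta\le\delta+O(\delta)$, and $\delta\ge\epsilon_0$ for a constant $\epsilon_0>0$.

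The test has one clause coin, $O(1)$ field coins and $O(1)$ requests. The game therefore has size $2^D\le N\le2^{O(D\log D)}$, and it can be built in time $2^{O(D\log D)}$. This is $2^{o(m_0)}$, because $\kappa\ge2$. An algorithm with the stated running time would then decide the formula in time
$$2^{o(m_0)}+2^{O(D^\kappa(\log D)^{\kappa-c})}=2^{o(m_0)}+2^{O(m(\log m)^{\kappa-c})}.$$
For large enough $c$, this is $2^{o(m_0)}$, contradicting ETH. ∎

## 5. Discussion

Under ETH, the recursion of Definition 2.1 gives the exact quasi-polynomial exponent of near-optimal planning for locally driven models with any fixed sharing structure. The same sum appears in both halves of the proof. In the algorithm, a new variable has size equal to a number of samples times the size of one answer. In the lower bound, a commitment has size equal to a number of rows times the size of one row.

Some assumption on the dynamics is necessary. Take two players and two stages under HIS. Player 2 sees a random clause at stage 1 and chooses values that satisfy it. Player 1 sees one variable of that clause at stage 2 and must give it the same value. This is the standard clause–variable game, which is NP-hard to approximate by the PCP theorem. It is not locally driven, because player 1's observation depends on data outside its view.

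The results are asymptotic, and the hidden constants grow quickly with $n$ and $\ell$. We do not propose the algorithm as a practical solver. The lower bound is proved for a small error that depends on the structure, and we have not shown that the dependence on $\epsilon$ is optimal. These refinements remain open, as does the exponent for restricted rewards, such as weakly separable ones.

## Appendix A. Proof of Lemma 1.2

**Statement 1.** Let $\bar r(z,u)$ be the expected average reward given the observations $z$, when the fixed action sequence $u$ is played. It is computable in polynomial time. A deterministic joint policy $a$ has value
$$\sum_z\Pr\{z\mid a(z)\}\,\bar r(z,a(z)).\tag{6}$$

For each $v$ and each value of $c_v$, cut $[0,1)$ into intervals of lengths $p_v(z_v\mid c_v)$. For each $v$, take the common refinement of these partitions. Let the source $\omega_v$ be a random cell of the refinement, drawn with probability $\mu_v(\omega_v)$ equal to its length.

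Given $\omega$ and $u$, generate $z$ in the order of $V$, choosing for $z_v$ the interval that contains $\omega_v$. Put $\beta(\omega,u)=\bar r(z,u)$. Since $n$ and $\ell$ are fixed, this game has polynomial size.

Consider a joint policy. By induction over the stages and transitivity, the observations and actions indexed by $V^v$ are functions of $\omega_{V^v}$. The policy thus defines a joint decision rule. By Definition 1.1, its payoff is (6).

Conversely, consider a joint decision rule. Before play, draw a table with one independent entry for each triple $(v,c_v,z_v)$ with $p_v(z_v\mid c_v)>0$. The entry is a cell drawn from $\mu_v$, conditioned on the corresponding interval. During play, let $\omega_v$ be the entry for the realized triple, and apply the rule. The same induction shows that each table defines a joint policy.

Averaged over tables, a given $\omega$ occurs with probability
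$$\prod_vp_v(z_v\mid c_v)\,\frac{\mu_v(\omega_v)}{p_v(z_v\mid c_v)}=\prod_v\mu_v(\omega_v).$$
By (6), the average value of these policies equals the payoff of the rule. The table has polynomially many entries, and the conditional average given any of them is a sum of polynomially many terms. Fixing the entries one at a time by conditional expectations gives a deterministic policy that is at least as good. In particular, the two values agree.

**Statement 2.** Let the local state of player $i$ record the stage, its observations so far, and its past actions. At stage $\tau$, draw its observation independently from $\mu_{(i,\tau)}$. Use one action set per player, mapped onto $U^{(i,\tau)}$ at stage $\tau$. Pay $\beta$ at the last stage and zero before it. The dynamics are independent, the size is polynomial, and the value is $\operatorname{val}(G)/\ell$. ∎

## Appendix B. Proof of Theorem 2.4

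**No sharing and one-step delay.** In both cases the views do not form a chain, so $\kappa\ge2$. Let $t$ be admissible for $(A,s)$. We show that no source is admissible for $(A+s,t)$. By symmetry, the same holds for $(A+t,s)$, and so $\kappa\le2$.

Without sharing, $s$ and $t$ belong to different players, so no view contains both.

With one-step delay, a view that contains a source contains all sources of earlier stages. Hence $s$ and $t$ have the same stage, as does any $t'$ admissible for $(A+s,t)$. A view containing $s$ and $t$ contains that whole stage, so $(A+s+t,t')$ is not separated.

**Lines and trees.** Let $d(v)$ be the depth of player $v$, and put $f(d,\tau)=\binom{d+\ell-\tau}{d}$. This function is at least 1, nondecreasing in $d$, and nonincreasing in $\tau$. For $d\ge1$ and $\tau<\ell$,
$$f(d,\tau)=f(d-1,\tau)+f(d,\tau+1).$$

A nonempty set $A$ lies in a smallest view, whose index we denote by $\langle A\rangle=(v,\tau)$. Here $v$ is the lowest common ancestor of the players in $A$, and $\tau$ is the last stage in $A$. A source $t$ is admissible for $(A,s)$ exactly when the views $\langle A+s\rangle$ and $\langle A+t\rangle$ are incomparable.

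*Lower bound.* Suppose that $\langle A\rangle=(v,\tau)$, and that $\langle A+s\rangle$ is either $(\operatorname{parent}(v),\tau)$ or $(v,\tau+1)$. We claim that $\kappa(A,s)\ge f(d(v),\tau)$. If $d(v)=0$ or $\tau=\ell$, the right side is 1. Otherwise, choose $t$ realizing the other alternative. Then $\langle A+s+t\rangle=(\operatorname{parent}(v),\tau+1)$, and downward induction on $|A|$ gives
$$\kappa(A,s)\ge f(d(v)-1,\tau)+f(d(v),\tau+1)=f(d(v),\tau).$$

Taking $A=\{(v,1)\}$ with $v$ a deepest leaf gives $\kappa\ge f(h,1)$. If the tree branches, take siblings $v,w$ of depth $b+1$, and let $s=(v,1)$ and $t=(w,1)$. Then
$$\kappa\ge\kappa(\{s\},t)+\kappa(\{t\},s)\ge2f(b+1,1).$$

*Upper bound.* Let $\langle A\rangle=(v,\tau)$ and $\langle A+s\rangle=(v',\tau')$. We prove by downward induction on $|A|$ that
$$\kappa(A,s)\le f(\bar d,\tau),\qquad\text{where }\bar d=\min\{d(v),d(v')+1\}.\tag{7}$$
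This is clear if no source is admissible. Otherwise, let $t$ be admissible, with $\langle A+t\rangle=(v'',\tau'')$. Both $v'$ and $v''$ lie on the path from $v$ to the root, so incomparability leaves two cases.

- If $d(v')<d(v'')$ and $\tau'<\tau''$, then $\bar d=d(v')+1$ and $\langle A+s+t\rangle=(v',\tau'')$. Induction gives $\kappa(A+s,t)\le f(\bar d-1,\tau)$ and $\kappa(A+t,s)\le f(\bar d,\tau+1)$.
- If $d(v'')<d(v')$ and $\tau''<\tau'$, we use $d(v')\le\bar d$. Induction gives $\kappa(A+s,t)\le f(\bar d,\tau+1)$ and $\kappa(A+t,s)\le f(\bar d-1,\tau)$.

In both cases the sum is at most $f(\bar d,\tau)$, which proves (7).

It remains to treat $A=\emptyset$, with $s=(v,\sigma)$ and an admissible $t=(w,\tau)$. Necessarily $v\ne w$. If one is an ancestor of the other, say $v$ of $w$, then $\sigma<\tau$. By (7), the sum is at most
$$f(d(w)-1,1)+f(d(w),2)\le f(h,1).$$
Otherwise, their lowest common ancestor has at least two children, so (7) bounds each summand by $f(b+1,1)$.

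Thus $\kappa=\max\{f(h,1),2f(b+1,1)\}$. For a line, the second term is absent and $h=n-1$.

**Two-step delay.** Call the two players' sources $s_1,\dots,s_\ell$ and $t_1,\dots,t_\ell$. Let $A_{i,j}=\{s_1,\dots,s_i,t_1,\dots,t_j\}$. For $0\le j\le\ell-2$, both $A_{j+2,j}$ and $A_{j,j+2}$ are views. Put $g_j=\kappa(A_{j,j},s_{j+1})$. The source $t_{j+1}$ is admissible, so by symmetry
$$g_j\ge2\,\kappa(A_{j+1,j},t_{j+1})\ge2.$$
For $j\le\ell-3$, the source $s_{j+2}$ is admissible for $(A_{j+1,j},t_{j+1})$. Hence
$$\kappa(A_{j+1,j},t_{j+1})\ge g_{j+1}+\kappa(A_{j+2,j},t_{j+1})\ge g_{j+1}+1.$$
So $g_{\ell-2}\ge2$ and $g_j\ge2g_{j+1}+2$, which gives $\kappa\ge g_0\ge2^\ell-2$. ∎
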